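\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of Global Convergence of Policy Gradient for Linear-Quadratic Mean-Field Control/Game in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reinforcement learning with many similar agents leads to mean-field control (MFC) and mean-field games (MFG). For the linear-quadratic MFG in continuous time, a theorem of Wang, Han, Yang and Wang says that policy gradient, alternated with an update of the mean field, reaches the Nash equilibrium at a linear rate. We give a short self-contained proof, with the original iteration counts and error bounds and an explicit stepsize. It rests on two observations. First, the state covariance before a gradient step solves the Lyapunov equation after the step with slightly different noise, which gives stability and descent together. Second, the mean-field update is exact however inaccurate the feedback gain is, so there is no error to propagate. The original argument uses a covariance bound that fails in continuous time. We show that its auxiliary theorem on the regulator is false as stated, and prove a corrected version.
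\end{abstract}

\section{Introduction}

Reinforcement learning improves a policy using feedback on its performance, and policy gradient does so by running gradient descent on the long-run cost. This cost is usually nonconvex, and in control problems it is infinite outside the set of stabilizing policies. A convergence proof must therefore explain both why the iterates stay in this set and why they find the global optimum.

With many agents, each agent's environment also moves as the others learn. Mean-field models \cite{HMC,LL} summarize the other agents by their average state and action. The agents cooperate in mean-field control (MFC), and look for a Nash equilibrium in a mean-field game (MFG). For linear dynamics and quadratic costs in discrete time, global convergence is due to \cite{FGKM} for the linear-quadratic regulator (LQR), to \cite{CLT} for MFC, and to \cite{FYCW} for MFG. Wang, Han, Yang and Wang \cite{WHYW} treated continuous time. Our subject is their main result \cite[Theorem 9]{WHYW}, the linear convergence of policy gradient to the Nash equilibrium. All our references to \cite{WHYW} concern the arXiv version of August 2020.

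Existing arguments have two layers. The inner layer is gradient descent for LQR. The continuous-time analyses \cite{MZSJ,BMM,FP} use compactness of the sublevel sets, bound the second derivative of the cost on them, and argue separately that a step does not leave them. The proof in \cite{WHYW} instead perturbs the inverse Lyapunov operator as in \cite{FGKM}, and quotes \cite{MZSJ} for stability. The outer layer tracks the error of each inexact best response through the mean-field iteration \cite{FYCW,WHYW}. Later work covers entropy-regularized MFC \cite{FPS} and finite-horizon graphon games \cite{PZ}, where errors are again propagated through the outer loop.

We shorten the inner layer and remove the error analysis from the outer one. For LQR, we insert the old covariance into the new Lyapunov equation. Using it to certify stability is an idea from \cite[Section 4.3]{FP}. Our point is that the same equation traps the new covariance between two multiples of the old one, which also gives the descent inequality. No Hessian, coercivity, continuation argument or convex reparametrization is needed. For MFG, we use the fact that the optimal intercept produces the same mean state and mean action for every stabilizing gain. This is noted for the state in \cite[Section 4.2]{WHYW}, but is not used in the analysis of the game. It implies that the error term called $E_1$ there, whose estimate occupies most of the proof of the main theorem, is zero.

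A repair is also necessary. The proof in \cite{WHYW} bounds the state covariance below by the noise covariance, which is valid in discrete time but not in continuous time. In fact, neither the iteration count nor the list of stepsize parameters in the auxiliary result \cite[Theorem 3]{WHYW} is correct (Appendix \ref{app:examples}). We correct both. The main theorem nevertheless holds with its printed iteration counts, because each inner loop starts where the previous one ended.

Section \ref{sec:LQR} treats LQR, and Section \ref{sec:MFC} records the consequence for MFC. Section \ref{sec:DLQR} adds a constant drift, Section \ref{sec:MFG} states the main theorem, and Section \ref{sec:conclude} concludes. The proofs are in Appendices \ref{app:LQR}--\ref{app:MFG} and assume no result from the papers above.

\medskip
{\bf Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the least singular value, and $\la X,Y\ra=\tr(X^\top Y)$. For a state/action pair $\mu=(\mu_x,\mu_u)$, put $|\mu|=\|\mu_x\|+\|\mu_u\|$, so that $\|\mu\|\le|\mu|\le\sqrt2\,\|\mu\|$. A matrix is stable if its eigenvalues have negative real parts.

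\section{Linear-Quadratic Regulator}\label{sec:LQR}

The state $X_t\in\RR^d$ and the action $u_t\in\RR^k$ obey
\[
\ud X_t=(AX_t+Bu_t)\,\ud t+D\,\ud W_t,
\]
where $W_t$ is a standard Brownian motion. The objective is the long-run average of $\EE\,c(X_t,u_t)$, where $c(x,u)=x^\top Qx+u^\top Ru$ and $Q,R\succ0$. Put
\[
\Omega=DD^\top,\qquad r=\sigma_{\min}(R),\qquad \Gamma=AQ^{-1}A^\top+BR^{-1}B^\top .
\]
As in \cite{WHYW}, we assume that $\Omega\succeq wI$ for some $w>0$, and that the Riccati equation
\begin{equation}\label{eq:riccati}
A^\top P^*+P^*A-P^*BR^{-1}B^\top P^*+Q=0
\end{equation}
has a solution $P^*\succ0$. Let $K^*=R^{-1}B^\top P^*$.

\subsection{Ergodic Cost and Cost Difference}

We use Lyapunov's classical theorem on the equation $GY+YG^\top+C=0$, with $C$ symmetric.
\begin{itemize}
\item[(L1)] If $G$ is stable, the unique solution is $Y=\int_0^\infty e^{Gt}Ce^{G^\top t}\,\ud t$. Thus $C\mapsto Y$ is linear and preserves $\preceq$ and $\prec$.
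\item[(L2)] If the equation holds with $Y\succ0$ and $C\succ0$, then $G$ is stable.
\end{itemize}
Call a gain $K$ stabilizing if $A_K=A-BK$ is stable. For such $K$, define $\Sigma_K,P_K\succ0$ by
\begin{equation}\label{eq:lyap}
A_K\Sigma_K+\Sigma_KA_K^\top+\Omega=0,\qquad A_K^\top P_K+P_KA_K+Q+K^\top RK=0.
\end{equation}
Under the policy $u_t=-KX_t$, the state has invariant law $N(0,\Sigma_K)$, and the ergodic cost is
\[
J(K)=\la Q+K^\top RK,\Sigma_K\ra .
\]
Set $E_K=RK-B^\top P_K$. Equation \eqref{eq:riccati} says that $P^*$ solves the second equation of \eqref{eq:lyap} at $K^*$. Hence $K^*$ is stabilizing by (L2), and $E_{K^*}=0$. Also $\Gamma\succ0$, since $\Gamma v=0$ forces $A^\top v=0$ and $B^\top v=0$, and so $A_{K^*}^\top v=0$. We write $g(K)=J(K)-J(K^*)$.

The following identity is standard; see \cite{Kle,FGKM,BMM}.

\begin{proposition}[Cost difference]\label{prop:diff}
If $K$ and $K'=K+\Delta$ are stabilizing, then $J(K)=\la P_K,\Omega\ra$ and
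\begin{equation}\label{eq:diff}
J(K')-J(K)=\la \Delta^\top E_K+E_K^\top\Delta+\Delta^\top R\Delta,\ \Sigma_{K'}\ra .
\end{equation}
\end{proposition}

\subsection{Policy Gradient and Convergence}

For a cost level $J_0$, define
\begin{equation}\label{eq:const}
h=\frac{J_0}{\min\{\sigma_{\min}(Q),\|R\|\}},\qquad \beta=\frac{\|B\|h}{w},\qquad M=\|R\|h(1+2\beta)^2 .
\end{equation}
The key lemma gives stability, the gradient formula and smoothness in one step.

\begin{lemma}[One-step estimate]\label{lem:step}
Let $K$ be stabilizing with $J(K)\le J_0$. If $4\beta\|\Delta\|_F\le1$, then $K+\Delta$ is stabilizing and
\[
\bigl|J(K+\Delta)-J(K)-\la 2E_K\Sigma_K,\Delta\ra\bigr|\le 2M\|\Delta\|_F^2 .
\]
In particular $\nabla J(K)=2E_K\Sigma_K$. Moreover, $\|\nabla J(K)\|_F\le2\|R\|h(1+\beta)$.
\end{lemma}

The next lemma is known up to the form of its constants. The covariance bound is a variant of one in \cite{MZSJ}. The bounds on $g$, and the device of testing a Lyapunov equation on an eigenvector, appear in \cite[Section 3.4]{BMM}.

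\begin{lemma}[Gradient domination]\label{lem:dom}
Let $K$ be stabilizing and $\lambda=\sigma_{\min}(\Sigma_K)$. Then
\[
\lambda\ge\frac{w^2}{4\|\Gamma\|J(K)},\qquad
r\lambda\|K-K^*\|_F^2\le g(K)\le\frac{\|\Sigma_{K^*}\|}{4r\lambda^2}\|\nabla J(K)\|_F^2 .
\]
\end{lemma}

Polyak's argument \cite{Pol} turns the two lemmas into a linear rate.

\begin{theorem}[Global convergence for LQR]\label{thm:lqr}
Let $K_0$ be stabilizing, $J_0=J(K_0)$ and $0<\eta\le1/(4M)$. The iterates $K_{n+1}=K_n-\eta\nabla J(K_n)$ are stabilizing, their costs do not increase, and $\Sigma_{K_n}\succeq\nu I$ with $\nu=w^2/(4\|\Gamma\|J_0)$. For this $\nu$, or any other $\nu>0$ with $\Sigma_{K_n}\succeq\nu I$ for all $n$,
\begin{equation}\label{eq:rate}
r\nu\|K_N-K^*\|_F^2\le g(K_N)\le e^{-\gamma\eta N}g(K_0),\qquad \gamma=\frac{2r\nu^2}{\|\Sigma_{K^*}\|}.
\end{equation}
\end{theorem}

Whenever the inequality $\Sigma_K\succeq DD^\top$ used in \cite{WHYW} does hold along the iterates, the choice $\nu=\sigma_{\min}(DD^\top)$ gives half the iteration count of \cite[Theorem 3]{WHYW}. As claimed there, the stepsize does not involve $\|A\|$ or $\sigma_{\min}(R)$, and it has no dimension factor. It depends on the four quantities listed there, except that $\sigma_{\min}(Q)$ is capped at $\|R\|$. Appendix \ref{app:examples} shows that some such amendment is unavoidable.

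\section{Linear-Quadratic Mean-Field Control}\label{sec:MFC}

Let $\EE_0$ denote conditional expectation given a common noise $W^0$, independent of $W$. The mean-field model is
\[
\ud X_t=(AX_t+\bar A\,\EE_0X_t+Bu_t+\bar B\,\EE_0u_t)\,\ud t+D\,\ud W_t+\bar D\,\ud W^0_t,
\]
with running cost $c(X_t,u_t)+(\EE_0X_t)^\top\bar Q\,\EE_0X_t+(\EE_0u_t)^\top\bar R\,\EE_0u_t$, where $\bar Q,\bar R\succ0$.

We recall the reduction of \cite{CLT,WHYW}. Under $u_t=-K(X_t-\EE_0X_t)-L\,\EE_0X_t$, the processes $X_t-\EE_0X_t$ and $\EE_0X_t$ follow separate linear equations. The first has conditional mean zero, so the expected cost has no cross term. The ergodic cost is thus the sum of an LQR cost in $K$ with data $(A,B,Q,R,D)$ and an LQR cost in $L$ with data $(A+\bar A,B+\bar B,Q+\bar Q,R+\bar R,\bar D)$. If both satisfy the hypotheses of Theorem \ref{thm:lqr}, gradient descent on $(K,L)$ converges linearly, with the smaller of the two stepsizes and the smaller of the two constants $\gamma$.

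\section{Drifted Linear-Quadratic Regulator}\label{sec:DLQR}

\subsection{Ergodic Cost}

Add a constant $a\in\RR^d$ to the drift in Section \ref{sec:LQR}, and use the policy $u_t=-KX_t+b$ with $K$ stabilizing. The invariant covariance is still $\Sigma_K$. The invariant mean $(x,u)$ of the state and action is the unique solution of
\begin{equation}\label{eq:mean}
Ax+Bu+a=0,\qquad u+Kx=b,
\end{equation}
namely $x=-A_K^{-1}(a+Bb)$ and $u=b-Kx$. Separating mean and fluctuation gives the ergodic cost
\begin{equation}\label{eq:split}
J(K,b)=J(K)+c(x,u).
\end{equation}

\subsection{Policy Gradient and Convergence}

The first equation in \eqref{eq:mean} does not involve the policy. The best intercept selects its cheapest solution, which turns out to be
\[
m(a)=(m_x(a),m_u(a))=-\bigl(Q^{-1}A^\top\Gamma^{-1}a,\ R^{-1}B^\top\Gamma^{-1}a\bigr).
\]
The formulas for the intercept and the cost below are those of \cite[Proposition 4]{WHYW}, which follows \cite[Proposition 3.4]{FYCW}.

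\begin{proposition}[Optimal intercept]\label{prop:drift}
For every stabilizing $K$, the unique minimizer of $J(K,\cdot)$ is
\[
b^K(a)=m_u(a)+Km_x(a)=-(KQ^{-1}A^\top+R^{-1}B^\top)\Gamma^{-1}a .
\]
The policy $(K,b^K(a))$ has invariant mean $m(a)$, whatever $K$ is, and cost $J(K)+a^\top\Gamma^{-1}a$.
\end{proposition}

Together with Lemma \ref{lem:dom}, this immediately gives the following.

\begin{corollary}[Global convergence for drifted LQR]\label{cor:drift}
The unique optimal policy is $(K^*,b^{K^*}(a))$. The policy $(K,b^K(a))$ has optimality gap $g(K)$, and $\|b^K(a)-b^{K^*}(a)\|\le\|m_x(a)\|\,\|K-K^*\|_F$. Along the iterates of Theorem \ref{thm:lqr}, both quantities are therefore controlled by \eqref{eq:rate}.
\end{corollary}

\section{Linear-Quadratic Mean-Field Game}\label{sec:MFG}

In the game, each agent replaces $(\EE_0X_t,\EE_0u_t)$ in Section \ref{sec:MFC} by a fixed pair $\mu=(\mu_x,\mu_u)$. Up to a constant in the cost, the agent then faces a drifted LQR with drift $a_\mu=\bar A\mu_x+\bar B\mu_u$ and noise covariance $\Omega=DD^\top+\bar D\bar D^\top$. From now on $\Sigma_K$, $J$ and $g$ refer to this $\Omega$, and we take $w=\sigma_{\min}(DD^\top)>0$.

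Policies are pairs $\pi=(K,b)$ with $K$ stabilizing. By Corollary \ref{cor:drift}, the best response to $\mu$ is $\Lambda_1(\mu)=(K^*,b^*_\mu)$, where $b^*_\mu=b^{K^*}(a_\mu)$. Let $\Lambda_2(\mu,\pi)$ be the solution of \eqref{eq:mean} with $a=a_\mu$. A \emph{Nash equilibrium} is a pair $(\mu^*,\pi^*)$ with $\pi^*=\Lambda_1(\mu^*)$ and $\mu^*=\Lambda_2(\mu^*,\pi^*)$. Equilibria thus correspond to fixed points of $\Lambda(\mu)=\Lambda_2(\mu,\Lambda_1(\mu))$. Proposition \ref{prop:drift} gives
\begin{equation}\label{eq:exact}
\Lambda_2\bigl(\mu,(K,b^K(a_\mu))\bigr)=m(a_\mu)=\Lambda(\mu)\qquad\text{for every stabilizing }K .
\end{equation}
In particular, $\Lambda$ is linear.

\subsection{Existence and Uniqueness of Nash Equilibrium}

We keep the hypotheses of \cite[Assumption 7]{WHYW}. Write $F=(A-BK^*)^{-1}$.

\begin{assumption}\label{ass}
Equation \eqref{eq:riccati} has a solution $P^*\succ0$, and $L_0=L_1L_3+L_2<1$, where
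\begin{align*}
L_1&=\|K^*Q^{-1}A^\top+R^{-1}B^\top\|\max\{\|\Gamma^{-1}\bar A\|,\|\Gamma^{-1}\bar B\|\},\\
L_2&=\max\{\|F\bar A\|+\|K^*F\bar A\|,\ \|F\bar B\|+\|K^*F\bar B\|\},\\
L_3&=\|FB\|+\|I+K^*FB\|.
\end{align*}
\end{assumption}

\begin{proposition}[Nash equilibrium]\label{prop:nash}
Under Assumption \ref{ass}, $\|b^*_\mu\|\le L_1|\mu|$. The operator norm $\ell$ of $\Lambda$ with respect to $|\cdot|$ satisfies $\ell\le L_0$, with strict inequality if $L_1>0$. Hence the Nash equilibrium is unique: it is $\mu^*=0$ and $\pi^*=(K^*,b^*)$ with $b^*=0$.
\end{proposition}

The bound $\ell\le L_0$ is \cite[Proposition 8]{WHYW}. We add strictness because the final intercept of the algorithm below is computed from $\mu_{S-1}$ rather than $\mu_S$.

\subsection{Policy Gradient Algorithm and Convergence}

Algorithm \ref{alg} is the algorithm of \cite{WHYW} in our notation.

\begin{algorithm}[ht]
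\caption{Policy gradient for the mean-field game}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A mean field $\mu_0$, a stabilizing gain $K_{\pi_0}$, a stepsize $\eta$, and integers $S\ge1$, $N_s\ge0$.
\FOR{$s=0,\dots,S-1$}
\STATE Obtain $K_{\pi_{s+1}}$ from $K_{\pi_s}$ by $N_s$ steps of $K\gets K-2\eta E_K\Sigma_K$.
\STATE Set $b_{\pi_{s+1}}=b^{K_{\pi_{s+1}}}(a_{\mu_s})$ and $\pi_{s+1}=(K_{\pi_{s+1}},b_{\pi_{s+1}})$.
\STATE Set $\mu_{s+1}=\Lambda_2(\mu_s,\pi_{s+1})$.
\ENDFOR
\RETURN $(\pi_S,\mu_S)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convergence of Algorithm \ref{alg}]\label{thm:main}
Let Assumption \ref{ass} hold. Take $M,\nu,\gamma$ from Section \ref{sec:LQR} with $J_0=J(K_{\pi_0})$, and let $0<\eta\le1/(4M)$.

\smallskip\noindent
(a) For every choice of $S$ and $N_0,\dots,N_{S-1}$,
\begin{align*}
|\mu_S-\mu^*|&\le \ell^S|\mu_0-\mu^*|,\\
\|K_{\pi_S}-K^*\|_F^2&\le \frac{g(K_{\pi_0})}{r\nu}\,e^{-\gamma\eta(N_0+\dots+N_{S-1})},\\
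\|b_{\pi_S}-b^*\|&\le L_1|\mu_{S-1}-\mu^*|+\|K_{\pi_S}-K^*\|_F\,|\mu_S|.
\end{align*}
(b) Let $0<\varepsilon<1$ be sufficiently small, and choose
\begin{equation}\label{eq:counts}
S\ge\frac{\log(2\|\mu_0-\mu^*\|/\varepsilon)}{\log(1/L_0)},\qquad
N_s\ge\frac{\|\Sigma_{K^*}\|}{\eta w^2r}\log\frac{g(K_{\pi_s})}{\varepsilon_s},
\end{equation}
where
\begin{gather*}
\varepsilon_s=rw\min\Bigl\{\frac1{4\|B\|^2\|F\|^2},\ \frac{\varepsilon^2}{C_b(\mu_s)^2},\ \frac{2^{-2s-4}\varepsilon^2}{(L_3C_b(\mu_s)+2C_K(\mu_s))^2},\ \varepsilon^2\Bigr\},\\
C_b(\mu)=\|m_x(a_\mu)\|,\\
C_K(\mu)=\bigl(\|a_\mu\|+(1+L_1\|\mu\|)\|B\|\bigr)\bigl(\|F\|+(1+\|K^*\|)\|F\|^2\|B\|\bigr).
\end{gather*}
Then
\[
\|\mu_S-\mu^*\|\le\varepsilon,\qquad \|K_{\pi_S}-K^*\|_F\le\varepsilon,\qquad \|b_{\pi_S}-b^*\|\le(1+L_1)\varepsilon .
\]
\end{theorem}

Part (b) is \cite[Theorem 9]{WHYW}, with the stepsize made explicit. Its formulas presuppose $B\ne0$, $L_0>0$ and $\mu_0\ne\mu^*$, and we assume this in (b) only. If $C_b(\mu_s)=0$, the second entry of the minimum is omitted. If $g(K_{\pi_s})=0$, any $N_s$ is allowed. The statement in \cite{WHYW} also describes $N_s$ as making the inner gap at most $\varepsilon_s$. Theorem \ref{thm:lqr} supplies a count that achieves this, but we neither assume nor need it.

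Part (a) shows that no schedule of inner tolerances is required. A single gradient step per round already gives linear convergence.

\section{Discussion and Conclusion}\label{sec:conclude}

Algorithm \ref{alg} consists of two independent iterations: gradient descent for one LQR problem, and repeated application of one linear contraction. The intercept is read off from the two. The first iteration converges by a comparison of covariances, and the second by Assumption \ref{ass}.

The independence relies on computing the intercept exactly from the model. When the intercept is itself learned, as in \cite{FYCW,PZ}, identity \eqref{eq:exact} holds only approximately, and our argument does not replace the error analysis in those papers.

\section*{Broader Impact}

This work is theoretical. Its practical message is that constants from discrete time should not be used unchanged to tune continuous-time methods, since they can lead to stopping too early or to a destabilizing step.

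\appendix

\section{Counterexamples for Model-based LQR}\label{app:examples}

These examples are not used in the proofs. They show why Theorem \ref{thm:lqr} differs from \cite[Theorem 3]{WHYW}. That statement asserts that some stepsize determined by
\begin{equation}\label{eq:four}
\sigma_{\min}(Q)/J(K_0),\qquad\sigma_{\min}(DD^\top),\qquad\|B\|,\qquad\|R\|
\end{equation}
gives $g(K_N)\le\varepsilon$ whenever $N\ge\frac{\|\Sigma_{K^*}\|}{\eta r\sigma_{\min}^2(DD^\top)}\log\frac{g(K_0)}{\varepsilon}$.

\paragraph{The iteration count can fail for every stepsize.}
Take $A=0$ and $B=Q=R=D=I_2$, so that $K^*=I$ and $\Sigma_{K^*}=I/2$. For $K=\mathrm{diag}(k_1,k_2)\succ0$,
\[
\Sigma_K=\tfrac12K^{-1},\qquad g(K)=\sum_i\frac{(k_i-1)^2}{2k_i},\qquad\nabla J(K)=\tfrac12(I-K^{-2}).
\]
Let $K_0=\mathrm{diag}(2,10)$ and $\varepsilon=1$. Since $g(K_0)=4.3<e^2$, the count allows $N=\lceil1/\eta\rceil$. If $\eta\ge16/3$, the first entry of $K_1$ is $2-3\eta/8\le0$, so $K_1$ is not stabilizing. Otherwise $\eta N<16/3$, and each step lowers the second entry by less than $\eta/2$. So either stability is lost, or this entry of $K_N$ exceeds $7$ and $g(K_N)>18/7>\varepsilon$.

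\paragraph{The quantities \eqref{eq:four} do not determine a safe stepsize.}
Take $A=-I_2/2$, $B=(1,0)^\top$, $R=1$, $K_0=0$ and, for $t>0$,
\[
Q=t\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad DD^\top=\Omega=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}.
\]
Then $P_{K_0}=Q$, $\Sigma_{K_0}=\Omega$ and $J(K_0)=18t$, so \eqref{eq:four} does not depend on $t$. But $K_1=2\eta B^\top Q\Omega$ gives $\tr(A-BK_1)=6\eta t-1$. Any fixed $\eta>0$ therefore destabilizes the system when $t$ is large.

\section{Proofs for Section \ref{sec:LQR}}\label{app:LQR}

We abbreviate $P=P_K$, $E=E_K$, $\Sigma=\Sigma_K$ and $\Sigma'=\Sigma_{K'}$, where $K'=K+\Delta$.

\begin{proof}[Proof of Proposition \ref{prop:diff}]
Pairing the equation for $\Sigma'$ with $P$ gives
\[
J(K')-\la P,\Omega\ra=\la Q+K'^\top RK'+A_{K'}^\top P+PA_{K'},\ \Sigma'\ra .
\]
By the equation for $P$, the matrix paired with $\Sigma'$ equals $\Delta^\top E+E^\top\Delta+\Delta^\top R\Delta$. The case $\Delta=0$ gives $J(K)=\la P,\Omega\ra$, and \eqref{eq:diff} follows.
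\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Note that $J_0\le\|R\|h$. The two expressions for $J(K)$ give $\tr\Sigma\le h$, $\|RK\Sigma^{1/2}\|_F^2\le\|R\|J_0$ and $\|P\|\le J_0/w$. Therefore
\begin{equation}\label{eq:E}
\|E\Sigma^{1/2}\|_F\le\|RK\Sigma^{1/2}\|_F+\|B\|\|P\|\sqrt h\le\|R\|\sqrt h\,(1+\beta).
\end{equation}
This gives the stated bound on $\|2E\Sigma\|_F$.

Now insert $\Sigma$ into the Lyapunov equation of $K'$:
\[
A_{K'}\Sigma+\Sigma A_{K'}^\top+(\Omega+H)=0,\qquad H=B\Delta\Sigma+\Sigma\Delta^\top B^\top .
\]
With $\delta=2\beta\|\Delta\|_F\le1/2$ we have $\|H\|\le\delta w$, so $(1-\delta)\Omega\preceq\Omega+H\preceq(1+\delta)\Omega$. By (L2), $K'$ is stabilizing. By (L1),
\[
(1-\delta)\Sigma'\preceq\Sigma\preceq(1+\delta)\Sigma' .
\]
Hence $\|\Sigma'\|\le2h$, and $\Sigma'-\Sigma=\Sigma^{1/2}Z\Sigma^{1/2}$ with $\|Z\|\le\delta/(1-\delta)\le4\beta\|\Delta\|_F$. By \eqref{eq:diff},
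\[
J(K')-J(K)-\la2E\Sigma,\Delta\ra=2\la E\Sigma^{1/2}Z,\Delta\Sigma^{1/2}\ra+\la\Delta^\top R\Delta,\Sigma'\ra .
\]
By \eqref{eq:E}, the right side has absolute value at most
\[
\|R\|h\bigl(8\beta(1+\beta)+2\bigr)\|\Delta\|_F^2=2M\|\Delta\|_F^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dom}]
Let $\Sigma v=\lambda v$ with $\|v\|=1$. By \eqref{eq:lyap} and the Cauchy--Schwarz inequality,
\[
w\le v^\top\Omega v=2\lambda\bigl((B^\top v)^\top Kv-(A^\top v)^\top v\bigr)\le2\lambda\sqrt{v^\top\Gamma v}\,\sqrt{v^\top(Q+K^\top RK)v}.
\]
Since $\Sigma\succeq\lambda vv^\top$, we have $\lambda v^\top(Q+K^\top RK)v\le J(K)$. Thus $w^2\le4\lambda\|\Gamma\|J(K)$.

As $E_{K^*}=0$, identity \eqref{eq:diff} based at $K^*$ reads
\[
g(K)=\la(K-K^*)^\top R(K-K^*),\Sigma\ra\ge r\lambda\|K-K^*\|_F^2 .
\]
Completing the square gives $\Delta^\top E+E^\top\Delta+\Delta^\top R\Delta\succeq-E^\top R^{-1}E$. So \eqref{eq:diff} with $K'=K^*$ yields $g(K)\le\|\Sigma_{K^*}\|\|E\|_F^2/r$. Finally, $\|\nabla J(K)\|_F=2\|E\Sigma\|_F\ge2\lambda\|E\|_F$.
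\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lqr}]
Suppose $K_n$ is stabilizing and $J(K_n)\le J_0$. By the gradient bound in Lemma \ref{lem:step}, the step $\Delta=-\eta\nabla J(K_n)$ satisfies $4\beta\|\Delta\|_F\le8\eta\|R\|h\beta(1+\beta)\le2\eta M\le1/2$. The same lemma then shows that $K_{n+1}$ is stabilizing and
\[
g(K_{n+1})\le g(K_n)-\frac\eta2\|\nabla J(K_n)\|_F^2 .
\]
By induction this holds for all $n$. Lemma \ref{lem:dom} now gives $\Sigma_{K_n}\succeq\nu I$, the first inequality of \eqref{eq:rate}, and $g(K_{n+1})\le(1-\gamma\eta)g(K_n)\le e^{-\gamma\eta}g(K_n)$.
\end{proof}

\section{Proofs for Section \ref{sec:DLQR}}\label{app:DLQR}

Let $\mathcal V_a=\{(x,u):Ax+Bu+a=0\}$. Let $\la y,z\ra_c=y_x^\top Qz_x+y_u^\top Rz_u$ be the inner product whose squared norm is $c$.

\begin{proof}[Proof of Proposition \ref{prop:drift}]
By \eqref{eq:mean}, the map $b\mapsto(x,u)$ is a bijection from $\RR^k$ onto $\mathcal V_a$, with inverse $b=u+Kx$. By \eqref{eq:split}, it remains to minimize $c$ on $\mathcal V_a$. We have $m(a)\in\mathcal V_a$ by the definition of $\Gamma$, and
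\begin{equation}\label{eq:orth}
\la m(a),z\ra_c=-(\Gamma^{-1}a)^\top(Az_x+Bz_u)=0\qquad\text{for all }z\in\mathcal V_0 .
\end{equation}
By Pythagoras, $m(a)$ is the unique minimizer. Its value is $c(m(a))=a^\top\Gamma^{-1}a$.
\end{proof}

\section{Proofs for Section \ref{sec:MFG}}\label{app:MFG}

\begin{proof}[Proof of Proposition \ref{prop:nash}]
The formula for $b^{K^*}(a_\mu)$ gives $\|b_\mu^*\|\le L_1|\mu|$. Solving \eqref{eq:mean} gives $\Lambda(\mu)=y+z$, where
\[
y=(-Fa_\mu,\ K^*Fa_\mu),\qquad z=\bigl(-FBb_\mu^*,\ (I+K^*FB)b_\mu^*\bigr)\in\mathcal V_0 .
\]
Here $|y|\le L_2|\mu|$ and $|z|\le L_1L_3|\mu|$. So $\ell\le L_0<1$, and $0$ is the only fixed point of $\Lambda$.

Suppose $L_1>0$ and $\ell=L_0$, and choose $\mu\ne0$ attaining the operator norm. Then $|y+z|=|y|+|z|$, and $|z|=L_1L_3|\mu|>0$ because $L_3$ cannot vanish. Equality in the Euclidean triangle inequality makes $y_x,z_x$ nonnegative multiples of one vector, and likewise $y_u,z_u$. Hence $\la y+z,z\ra_c\ge\la z,z\ra_c>0$. Since $y+z=m(a_\mu)$, this contradicts \eqref{eq:orth}.
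\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $\mu^*=0$ and $b^*=0$.

(a) The gains form a single run of gradient descent on $J$. By Theorem \ref{thm:lqr} they are stabilizing and satisfy the second bound. By \eqref{eq:exact}, $\mu_{s+1}=m(a_{\mu_s})=\Lambda(\mu_s)$, which gives the first. The third follows from
\[
b_{\pi_S}=\mu_{S,u}+K_{\pi_S}\mu_{S,x}=b^*_{\mu_{S-1}}+(K_{\pi_S}-K^*)\mu_{S,x}.
\]

(b) The condition on $S$ forces $S\to\infty$ as $\varepsilon\to0$, and it gives
\begin{equation}\label{eq:S}
L_0^S|\mu_0|\le\varepsilon .
\end{equation}
So $\|\mu_S\|\le\varepsilon$ by (a). Below, the constants $C,C_1,C_2$ and the meaning of ``large $S$'' depend only on the model, $\mu_0$ and $K_{\pi_0}$.

Since $C_K(\mu_s)\ge\|B\|\|F\|>0$, we have $\varepsilon_s\le C4^{-s}\varepsilon^2$. Nothing else about $\varepsilon_s$ is needed. Put
\[
t_s=\frac{g(K_{\pi_s})}{C4^{-s}\varepsilon^2},\qquad\theta=\min\Bigl\{\frac12,\ \frac{2\nu^2}{w^2}\Bigr\}.
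\]
By \eqref{eq:counts} and $N_s\ge0$, we have $\gamma\eta N_s\ge\theta\log t_s$. Theorem \ref{thm:lqr}, started at $K_{\pi_s}$ with the same $\nu$, gives
\[
t_{s+1}\le4e^{-\gamma\eta N_s}t_s\le4t_s^{1-\theta},\qquad\text{and by induction}\qquad t_S\le4^{1/\theta}\,t_0^{(1-\theta)^S}.
\]
By \eqref{eq:S}, $t_0\le e^{C_1S}$. As $S(1-\theta)^S$ is bounded, $t_S\le C_2$. Hence, for large $S$,
\[
\|K_{\pi_S}-K^*\|_F^2\le\frac{g(K_{\pi_S})}{r\nu}\le\frac{CC_2}{r\nu}\,4^{-S}\varepsilon^2\le\varepsilon^2 .
\]
Finally, (a) and \eqref{eq:S} give
\[
\|b_{\pi_S}-b^*\|\le\frac{L_1}{L_0}\Bigl(\frac{\ell}{L_0}\Bigr)^{S-1}\varepsilon+\varepsilon^2 .
\]
By Proposition \ref{prop:nash}, either $L_1=0$ or $\ell<L_0$. In both cases the right side is at most $(1+L_1)\varepsilon$ for large $S$.
\end{proof}

\end{document}
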